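# A Short Proof That Best-of-Both-Worlds Learning in Bilateral Trade Is Not Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhao, Zhao and Li proved that, in repeated bilateral trade with two-bit feedback, regret $O(T^\alpha)$ on independent values forces regret $\Omega(T^{1-\alpha/3})$ on some dependent instance of bounded density. We first give a short proof of this theorem, using only calculus, the chain rule for KL divergence, and Pinsker's inequality. It works at every density bound $M>1$, the largest possible range. We then derive the two companion upper bounds of their paper from one elementary switching lemma.

## 1 Introduction

In repeated bilateral trade, an intermediary quotes prices to a seller and a buyer and learns only who accepted. For i.i.d. valuations of bounded density, the optimal regret is of order $T^{2/3}$ when the two values are independent [2]. In general it is of order $T^{3/4}$, up to logarithms [2, 3]. Cheng, Zhao, Zhao and Li [1] showed that no algorithm attains both rates, so there is no best-of-both-worlds (BoBW) guarantee. The proof of this main theorem [1, Theorem 1] studies the rewards and feedback of a hard family in detail, which suggests a question:

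*Can the hard family be chosen so that almost nothing about it has to be computed?*

We show that it can, and we also shorten the positive results.

- **The impossibility theorem has a short proof.** Two brief lemmas and one change of measure prove it for all $\alpha\in[0,1]$ and all $M>1$. The statement in [1] is for one density level. Our complete proof is Appendix A, which uses no earlier result on bilateral trade or bandits.
- **One switching rule gives both upper bounds.** As a supplement, we recover the guarantees of [1, Theorems 2 and 3] with simpler algorithms. The lower bound does not depend on this part.

### 1.1 Techniques and challenges

**A plateau from one integral.** The lower bound needs an independent law with a whole interval of optimal prices. The law in [1] has a four-piece buyer density, and its gain curve is analyzed on four intervals. We start from the uniform law on the square and reweight the buyers below $1/2$. One integral identity gives both the plateau and its optimality.

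**A perturbation that is invisible outside its window.** An alternative law improves a small window of prices. In [1], the perturbation has signs $(+,-)$ across the window, and it changes some rewards outside the window too. That proof goes on to locate the optimum of each alternative and to bound the other actions case by case.

We use the signs $(+,-,-,+)$, which are orthogonal to every affine function. When the seller's price misses the window, the reward and the feedback are both affine in the seller's value on the window. So the expected reward and the feedback law are exactly unchanged. We evaluate the perturbed gain at just one price, and never find its maximizer.

**One bit and one alternative.** The information bound in [1] keeps all four feedback probabilities away from zero, which requires margins around the perturbation. Conditioning on the buyer's bit leaves a single, nearly fair coin, and no margins are needed. Pigeonhole then selects one alternative to compare with the base law.

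**Switching at the break-even point.** For the upper bounds, we run an independent-values learner until it has lost as much as a safe strategy would cost. The switch is then paid for by regret already incurred. This replaces the surrogate test, temporal decoupling, and all-prefix phase learner of [1].

### 1.2 Related work

**Lower bounds for bilateral trade.** The closest work is [1], which contains the only earlier proof of the tradeoff that we know. We keep its plan of perturbing an independent plateau law while preserving both marginals. Like [1], we use a uniform seller and an inverse-cubic term in the buyer density. The scheme of a plateau, a hidden checkerboard perturbation, and costly informative actions goes back to Cesa-Bianchi et al. [3]. Chen et al. [4] give a related construction under global budget balance. Changing measure at a rarely explored alternative is standard for bandits [5, 6].

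**Estimation and switching.** The probe in our upper bounds comes from [2, 7], and the idea of auditing a random price from each block comes from [1]. The break-even rule is the classical ski-rental strategy [8]. Banerjee, Bhatt and Yu [9] used it to combine online learners under full information. We apply it to noisy estimates of regret.

## 2 Problem Setting

Valuations $(S_t,B_t)$ are drawn i.i.d. from an unknown law $\nu$ on $[0,1]^2$. In round $t$, the learner chooses $0\le P_t\le Q_t\le1$ and observes the two bits $\mathbf 1\{S_t\le P_t\}$ and $\mathbf 1\{B_t\ge Q_t\}$. Each action is a measurable function of the earlier feedback and an independent random seed. The algorithm may depend on the horizon $T$ and the density bound.

**Objective and benchmark.** As in [1], set
$$
r_\nu(p,q):=\mathbb E_\nu\big[(p-S+B-q)\mathbf 1\{S\le p,\ B\ge q\}\big],\qquad g_\nu(x):=r_\nu(x,x),\qquad g_\nu^*:=\sup_x g_\nu(x).
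$$
Raising $p$ to $q$ cannot decrease the integrand, so
$$
0\le r_\nu(p,q)\le g_\nu(q)\le g_\nu^*\le 1. \tag{1}
$$
Call $g_\nu^*-r_\nu(p,q)\in[0,1]$ the *gap* of the action $(p,q)$. The regret of an algorithm $A$ is its expected total gap:
$$
R_T(A;\nu):=\mathbb E_\nu\sum_{t=1}^T\big(g_\nu^*-r_\nu(P_t,Q_t)\big).
$$

**Instance classes.** The class $\mathcal H(M)$ consists of the laws with joint density at most $M$. Its product laws form the independent-values (IV) class $\mathcal E_{\rm IV}(M)$.

## 3 The BoBW Lower Bound

**Theorem 1 (Cost of adaptation).** *For every $M>1$ there are $\nu_0\in\mathcal E_{\rm IV}(M)$ and $c>0$ with the following property. For every horizon $T$ and algorithm $A$, some $\mu\in\mathcal H(M)\setminus\mathcal E_{\rm IV}(M)$ with the same marginals as $\nu_0$ satisfies*
$$
R_T(A;\mu)\ \ge\ \frac{c\,T}{\big(1+R_T(A;\nu_0)\big)^{1/3}}. \tag{2}
$$
*Consequently, for every $\alpha\in[0,1]$,*
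$$
\sup_{\nu\in\mathcal E_{\rm IV}(M)}R_T(A;\nu)=O(T^\alpha)\quad\Longrightarrow\quad \sup_{\mu\in\mathcal H(M)\setminus\mathcal E_{\rm IV}(M)}R_T(A;\mu)=\Omega(T^{1-\alpha/3}).
$$

At $\alpha=2/3$ the forced exponent is $7/9$, which exceeds $3/4$.

*Proof sketch.* Cut the plateau of $\nu_0$ into $K$ windows. Perturbing a window raises the gain there by order $1/K$. An action can detect this only if its seller price lies in the window and its buyer price exceeds $2/3$. Such an action has constant gap under $\nu_0$ and yields KL divergence $O(K^{-2})$.

An algorithm with regret $R$ under $\nu_0$ therefore collects divergence $O(R/K^3)$ about a typical window. When $K$ is a suitable multiple of $R^{1/3}$, it misses that window on a constant fraction of the rounds and loses $\Omega(T/K)$. Appendix A gives the full proof.

## 4 The Matching Tradeoff

**Theorem 2 (Attaining the frontier).** *For every $M\ge1$ and $\gamma\in(0,1/3)$, one algorithm has regret $O(T^{\max\{2/3,3\gamma\}}\log(eT))$ on $\mathcal E_{\rm IV}(M)$ and $O(T^{\max\{1-\gamma,3\gamma\}}\log(eT))$ on $\mathcal H(M)$. The constants depend only on $M$.*

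For $\alpha\in[2/3,3/4]$, the choice $\gamma=\alpha/3$ matches Theorem 1 up to a logarithm.

*Proof sketch.* Estimate $g_\nu$ to accuracy $O(T^{-\gamma})$, and use the estimate to track the regret of an IV learner. Move to the empirically best price once the tracked regret reaches order $T^{1-\gamma}$. See Appendix B.

## 5 BoBW with Value Information

**Theorem 3 (Known optimal value).** *For every $M\ge1$, one algorithm that is given $g_\nu^*$ has regret $O(T^{2/3})$ on $\mathcal E_{\rm IV}(M)$ and $O(T^{3/4}\log(eT))$ on $\mathcal H(M)$. The constants depend only on $M$.*

The first bound removes the polylogarithmic factor from [1, Theorem 3].

*Proof sketch.* Given $g_\nu^*$, one probe every $\sqrt T$ rounds tracks the IV learner's regret to within $\widetilde O(T^{3/4})$. This is also the cost of a safe fallback, so the same switching rule applies. See Appendix C.

## 6 Further Discussion

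**The density bound.** The class $\mathcal H(1)$ contains only the uniform law, so the condition $M>1$ is necessary. Also, if $R$ is an algorithm's worst-case regret on $\mathcal H(M)$, then (2) gives $(1+R)^{4/3}\ge cT$. Thus the $\Omega(T^{3/4})$ lower bound of [3] follows for every $M>1$.

**The welfare convention.** Appendix A applies verbatim to the gross reward $(b-s)\mathbf 1\{s\le p,\ b\ge q\}$. That reward has the same curve $g_\nu$, satisfies (1), and is affine in $s$ on each side of $p$.

## 7 Conclusion and Limitations

A perturbation orthogonal to affine functions reduces the impossibility theorem of [1] to a comparison of two coins. Both positive results follow from break-even switching.

We have not optimized constants, and our $c$ tends to zero as $M\downarrow1$. Theorems 2 and 3 concern our own algorithms and do not reanalyze those of [1]. Their proofs use the published IV learner of [2], which [1] also uses.

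## A Proof of Theorem 1

Instances that work for one density bound also work for every larger one. So assume $1<M\le2$, and put $\lambda:=M-1$. Subscripts $0$ and $I$ refer to the laws $\nu_0$ and $\nu_I$ defined below.

### A.1 The base law and the hard family

Define
$$
W(b):=\begin{cases}\dfrac1{6b^3}-\dfrac13,&0<b\le\frac12,\\[6pt] 1,&\frac12\le b\le1,\end{cases}\qquad w:=\min\{W,M\},\qquad Z:=\int_0^1w\in[1,2].
$$
The function $W$ is nonincreasing and equals $M$ at $a:=(6M+2)^{-1/3}\in(\frac25,\frac12)$. Hence $w=W$ on $[a,1]$. Let $\nu_0$ have density $w(b)/Z$ at $(s,b)$. Then $S$ is uniform and independent of $B$, and $\nu_0\in\mathcal E_{\rm IV}(M)$.

**Lemma 4 (Plateau).** *We have $g_0=g_0^*$ on $[a,\frac12]$. Under $\nu_0$, every action with $q>\frac23$ has gap at least $\frac1{144}$.*

*Proof.* Clearly $g_0(0)=0$. For $x>0$, integrating out $s$ gives
$$
Zg_0(x)=\int_x^1\Big(xb-\frac{x^2}2\Big)w(b)\,db\ \le\ x\int_x^1bW(b)\,db-\frac{x^2}2\int_x^1W(b)\,db=:G(x),
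$$
with equality when $x\ge a$. For $x\ge\frac12$ we have $G(x)=x(1-x)/2\le\frac18$. For $x\le\frac12$,
$$
G(x)=x\Big(\frac1{6x}+\frac{x^2}6\Big)-\frac{x^2}2\Big(\frac1{12x^2}+\frac x3\Big)=\frac18 .
$$
So $g_0^*=1/(8Z)$, attained throughout $[a,\frac12]$. If $q>\frac23$, then (1) gives $r_0(p,q)\le g_0(q)\le1/(9Z)$. The gap is therefore at least $1/(72Z)\ge1/144$. ∎

A *window* is an interval $I=[v,v+4\varepsilon)\subseteq[a,\frac12)$ with $\varepsilon>0$. Necessarily $\varepsilon\le\frac1{40}$. Let $\phi$ take the values $+1,-1,-1,+1$ on the four successive quarters of $I$. Let $\psi$ equal $-1$ on $(\frac23,\frac56]$ and $+1$ on $(\frac56,1]$. Both functions vanish elsewhere. Then
$$
\int\phi(s)\,ds=\int s\,\phi(s)\,ds=\int\psi(b)\,db=0,\qquad \int b\,\psi(b)\,db=\frac1{36}. \tag{3}
$$
Let $\nu_I$ have density
$$
\frac{w(b)+\lambda\,\phi(s)\psi(b)}{Z}.
$$
Since $w=1$ wherever $\psi\ne0$, this function takes values in $[0,M]$. By (3), it is a probability density with the same marginals as $\nu_0$. The only product law with these marginals is $\nu_0$, so $\nu_I\in\mathcal H(M)\setminus\mathcal E_{\rm IV}(M)$.

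**Lemma 5 (Effect of a window).** *Fix a window $I$ and an action $(p,q)$.*

*(i) If $p\notin I$, the action has gap at least $\lambda\varepsilon/72$ under $\nu_I$.*

*(ii) The laws $\pi_0,\pi_I$ of its feedback satisfy $\mathrm{KL}(\pi_0\|\pi_I)\le5\varepsilon^2\,\mathbf 1\{p\in I,\ q>\frac23\}$.*

*Proof.* For every bounded measurable $F$,
$$
\mathbb E_IF(S,B)-\mathbb E_0F(S,B)=\frac\lambda Z\iint F(s,b)\,\phi(s)\psi(b)\,ds\,db. \tag{4}
$$

(i) If $p\notin I$, then for each $b$ the reward is an affine function of $s\in I$. By (3) and (4), $r_I(p,q)=r_0(p,q)\le g_0^*$. On the other hand, at the plateau price $x=v+\varepsilon$, (4) gives
$$
g_I(x)-g_0^*=\frac\lambda Z\int_v^{v+\varepsilon}\!\!\int(b-s)\psi(b)\,db\,ds=\frac{\lambda\varepsilon}{36Z}\ge\frac{\lambda\varepsilon}{72}.
$$
Since $g_I^*\ge g_I(x)$, the claim follows.

(ii) On $I\times(\frac23,1]$, the feedback does not depend on $s$ if $p\notin I$, and it does not depend on $b$ if $q\le\frac23$. In either case (3) and (4) give $\pi_I=\pi_0$.

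It remains to prove the bound $5\varepsilon^2$ for $p\in I$. We have
$$
\mathbb P_I(S\le p\mid B=b)=p+\lambda\psi(b)\int_0^p\phi(s)\,ds\ \in\ [p-\varepsilon,\,p+\varepsilon].
$$
The buyer's bit has the same law under both instances. Condition on any value of it that has positive probability. The seller's bit is then $\mathrm{Ber}(p)$ under $\nu_0$ and $\mathrm{Ber}(p')$ under $\nu_I$, where $|p'-p|\le\varepsilon$. In particular $p'\in[\frac38,\frac58]$. The inequality $\log y\le y-1$ gives
$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le5\varepsilon^2 .
$$
By the chain rule, $\mathrm{KL}(\pi_0\|\pi_I)$ is an average of these conditional divergences. ∎

### A.2 Completion of the proof

Put $R:=1+R_T(A;\nu_0)$ and $K:=\lceil4R^{1/3}\rceil$, so that $4\le K\le5R^{1/3}$. Partition $[a,\frac12)$ into $K$ equal windows. Each has
$$
\varepsilon=\frac{1/2-a}{4K}\le\frac1{40K}.
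$$
Let $N_I$ count the rounds with $P_t\in I$, and let $N_I'$ count those that also have $Q_t>\frac23$. Then $\sum_I\mathbb E_0N_I\le T$, and Lemma 4 gives $\sum_I\mathbb E_0N_I'\le144R$. By pigeonhole, some window $I$ satisfies
$$
\frac{\mathbb E_0N_I}{T}+\frac{\mathbb E_0N'_I}{144R}\le\frac2K .
$$

Let $\mathbf P_0,\mathbf P_I$ be the joint laws of the seed and the $T$ feedback pairs under the two instances. The seed has the same law under both, and each action is determined by the seed and the earlier feedback. The chain rule and Lemma 5(ii) therefore give
$$
\mathrm{KL}(\mathbf P_0\|\mathbf P_I)\le5\varepsilon^2\,\mathbb E_0N_I'\le\frac5{1600K^2}\cdot\frac{288R}K\le\frac R{K^3}\le\frac1{64}.
$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, shows that $\mathrm{TV}(\mathbf P_0,\mathbf P_I)\le\frac14$. Since $0\le N_I\le T$,
$$
\mathbb E_IN_I\le\mathbb E_0N_I+\frac T4\le\frac{2T}K+\frac T4\le\frac{3T}4 .
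$$
All gaps are nonnegative, so Lemma 5(i) yields
$$
R_T(A;\nu_I)\ \ge\ \frac{\lambda\varepsilon}{72}\cdot\frac T4\ \ge\ \frac{\lambda\,(1/2-a)}{5760}\cdot\frac T{R^{1/3}} .
$$
This is (2) with $\mu=\nu_I$. If the IV regret is $O(T^\alpha)$ with $\alpha\in[0,1]$, then $R=O(T^\alpha)$, and the right-hand side is $\Omega(T^{1-\alpha/3})$. ∎

## B Proof of Theorem 2

Fix $\nu\in\mathcal H(M)$. Write $d(x):=g_\nu^*-g_\nu(x)$ and $\Lambda:=\log(eT)$. We use one published learning guarantee.

**The IV learner** [2, Theorem 3]. *For every $M$ and horizon $H$, there is an algorithm $\mathcal L_H$ that posts $P_t=Q_t$, uses two-bit feedback, and satisfies $R_H(\mathcal L_H;\nu)\le C(M)H^{2/3}$ for all $\nu\in\mathcal E_{\rm IV}(M)$.*

Our policies may schedule more than $T$ rounds. They are cut off at round $T$, which cannot increase the total gap. In the analysis, each subroutine has its own seed and its own i.i.d. stream of valuations. This leaves the law of the interaction unchanged, and it defines a subroutine's full output even if the policy abandons it.

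### B.1 Estimation and switching

To *probe* a price $x$, draw $U$ uniformly from $[0,1]$, post $(\min\{x,U\},\max\{x,U\})$, and record whether trade occurs. Trade occurs exactly when both $x$ and $U$ lie in $[S,B]$. So the recorded bit has mean $g_\nu(x)$.

**Lemma 6 (Grid estimate).** *Let $\varepsilon\in[1/T,1]$ and $\eta:=(4M+2)\varepsilon$. From at most $4\varepsilon^{-3}\Lambda$ probes, one can compute a function $\widehat d$ and a price $\widehat x$ such that, with probability at least $1-1/T$, both $\sup_x|\widehat d(x)-d(x)|\le\eta$ and $d(\widehat x)\le\eta$.*

*Proof.* Let $k:=\lceil1/\varepsilon\rceil\le T$. Probe each of $1/k,2/k,\dots,1$ exactly $\lceil\varepsilon^{-2}\Lambda\rceil$ times. By Hoeffding's inequality, all $k$ empirical means are $\varepsilon$-accurate, except with probability at most $2ke^{-2\Lambda}\le1/T$.

The curve $g_\nu$ is $2M$-Lipschitz, because the rewards at prices $x<y$ lie in $[0,1]$ and differ only if $S$ or $B$ lies in $[x,y]$. Let $\widehat g(x)$ be the empirical mean at the first grid point that is at least $x$. When all the means are accurate, $\sup|\widehat g-g_\nu|\le\eta/2$. Take $\widehat d:=\max\widehat g-\widehat g$, and let $\widehat x$ maximize $\widehat g$. ∎

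Given a threshold $\theta>0$ and estimates $\widehat D_1,\dots,\widehat D_n$, the *switching rule* fires at the first index $\tau$ with $\widehat D_\tau>2\theta$. Set $\sigma:=1$ if it fires. Otherwise set $\sigma:=0$ and $\tau:=n$.

**Lemma 7 (Break-even switching).** *Suppose $0=D_0\le D_1\le\dots\le D_n$ has increments at most $\theta$, and $|\widehat D_j-D_j|\le\theta$ for $1\le j\le n$. Then $D_\tau+\sigma\theta\le\min\{5\theta,\,2D_n\}$.*

*Proof.* The rule has not fired before $\tau$, so $D_{\tau-1}\le3\theta$ and $D_\tau\le4\theta$. This gives the first bound. For the second, $D_\tau\le D_n$ always holds, and $\sigma=1$ implies $\theta<D_\tau$. ∎

### B.2 Completion of the proof

Run the estimator of Lemma 6 with $\varepsilon=T^{-\gamma}$, and set $\theta:=T\eta\ge1$. Then run $\mathcal L_T$, and denote its prices by $X_1,\dots,X_T$. Apply the switching rule to $\widehat D_j:=\sum_{t\le j}\widehat d(X_t)$. If it fires, post $(\widehat x,\widehat x)$ from then on.

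Let $D_j:=\sum_{t\le j}d(X_t)$, so that $\mathbb ED_T=R_T(\mathcal L_T;\nu)$. On the event of Lemma 6, the hypotheses of Lemma 7 hold, and the total gap after estimation is at most $D_\tau+\sigma\theta$. The complementary event contributes at most $1$ to the regret. Hence the regret is at most
$$
4T^{3\gamma}\Lambda+\min\big\{5(4M+2)T^{1-\gamma},\ 2R_T(\mathcal L_T;\nu)\big\}+1 .
$$
Use the first entry of the minimum on $\mathcal H(M)$ and the second on $\mathcal E_{\rm IV}(M)$. ∎

## C Proof of Theorem 3

Set $n:=\lceil\sqrt T\rceil\le\min\{T,2\sqrt T\}$ and $\theta:=(4M+7)T^{3/4}\Lambda$. Then $\theta\ge n^{3/2}\sqrt\Lambda\ge n$.

The *fallback* runs the estimator of Lemma 6 with $\varepsilon=T^{-1/4}$ and then posts $(\widehat x,\widehat x)$ for $T$ rounds. Its expected total gap is at most $4T^{3/4}\Lambda+(4M+2)T^{3/4}+1\le\theta$.

Run $\mathcal L_{n^2}$ in $n$ blocks of $n$ rounds. After block $i$, probe the price of a uniformly random round of that block, obtaining a bit $Y_i$. Do not show this bit to the IV learner. Apply the switching rule to
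$$
\widehat D_j:=n\sum_{i\le j}(g_\nu^*-Y_i),
$$
and start the fallback if it fires.

Let $D_j$ be the IV learner's total gap in its first $j$ blocks. Its increments are at most $n\le\theta$. Given the learner's full run, the $Y_i$ are independent and $\widehat D_j$ has mean $D_j$. Hoeffding's inequality and a union bound give
$$
\mathbb P\Big(\max_{j\le n}|\widehat D_j-D_j|>\theta\Big)\le2n\,e^{-2\theta^2/n^3}\le2n\,e^{-2\Lambda}\le\frac1T .
$$
The block probes cost at most $n$. The fallback's stream is independent of $\sigma$, so its expected contribution is at most $\theta\,\mathbb E\sigma$. We always have $D_\tau+\sigma\theta\le n^2+\theta$. By Lemma 7, the regret is therefore at most
$$
n+\mathbb E[D_\tau+\sigma\theta]\ \le\ n+\min\big\{5\theta,\ 2R_{n^2}(\mathcal L_{n^2};\nu)\big\}+\frac{n^2+\theta}T .
$$
Since $n^2\le4T$, this is $O(T^{3/4}\Lambda)$ on $\mathcal H(M)$ and $O(T^{2/3})$ on $\mathcal E_{\rm IV}(M)$. ∎
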